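# How Many Fixed Points Can Two Logistic Neurons Have? Sharp Bounds for the Ten Pairs of Neuron Characters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neuron of a two-neuron recurrent network is enthusiastic, greedy, altruistic or depressed, according to the signs of its outgoing weights. For the logistic transfer function and arbitrary constant inputs, we find the largest number of fixed points, and of attractive fixed points, for each of the ten pairs of characters. Depending on the pair, the two maxima are (9,4), (7,4), (5,3), (3,2) or (1,1). When one neuron inhibits itself, the largest number of fixed points is also found as a function of the self-loop weights $a,d$. In particular, an excitatory–inhibitory (Wilson–Cowan) pair with $a>0>d$ has seven fixed points for some interconnection weights and inputs exactly when $a>4$ and $a+d<4/3$, and it never has more. Finally, three greedy neurons can have nine attractive fixed points. Hence $2^n$ bounds the number of attractive fixed points of $n$ logistic neurons only for $n\le2$.

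## 1 Introduction

Tiňo, Horne and Giles [12] (see also [13]) studied the network

$$(x,y)\mapsto\big(g(ax+by+t_1),\;g(cx+dy+t_2)\big),\qquad g(\ell)=\frac1{1+e^{-\ell}},\tag{1}$$

with nonzero weights $a,b,c,d$. They called a self-exciting neuron *enthusiastic* if it excites its partner and *greedy* if it inhibits it. A self-inhibiting neuron is, correspondingly, *altruistic* or *depressed*. For several of the ten possible pairs they described fixed points that the two neurons can produce.

We ask what the characters forbid. How many fixed points, and how many attractive ones, can a given pair have at most? The maxima over all weights of the given signs and all inputs are as follows.

| Pair of neurons | Self-loops | $bc$ | Fixed points | Attractive |
|---|---|---|---|---|
| both enthusiastic; both greedy | $+,+$ | $+$ | 9 | 4 |
| enthusiastic and greedy | $+,+$ | $-$ | 9 | 4 |
| enthusiastic and depressed; greedy and altruistic | $+,-$ | $-$ | 7 | 4 |
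| enthusiastic and altruistic; greedy and depressed | $+,-$ | $+$ | 5 | 3 |
| both altruistic; both depressed | $-,-$ | $+$ | 3 | 2 |
| altruistic and depressed | $-,-$ | $-$ | 1 | 1 |

*Table 1.*

The number nine is not new. Networks with nine fixed points appear in [1] and [12], and Ceni, Ashwin and Livi [3] state that nine is the maximum, from the shape of the nullclines. Gallo and Contucci [5] treated the symmetric case graphically and bounded the number of stable states by five. Each nullcline has at most three monotone branches, but this does not by itself limit the crossings, since one pair of branches can cross repeatedly (Example 2). We have not found a complete proof of the bound nine in the literature, and we give one. The last row of the table is elementary, and the row above it also follows from the standard negative Schwarzian argument [11].

The third row contains the sign pattern of Wilson and Cowan [14], who exhibited five steady states, three of them stable. Pasillas-Lépine [10] gave a criterion for multiple equilibria in that model. To our knowledge, the sharp bound four on attractive fixed points, the third and fourth rows, and the thresholds on the self-loop weights in Theorem 3 are new.

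The proofs use the space of derivatives of the transfer function, as in [12]. Haschke and Steil [6] and Beer [2] computed bifurcation sets in this space. In [2] the cusp points are obtained from a polynomial of degree six, which in general is solved numerically. Counting solutions by Rolle's theorem along a curve is Khovanskii's method [7], which Li, Rojas and Wang [9] used to obtain a sharp bound for pairs of trinomials. The main additional ingredient here is identity (7), which gives the direction in which the saddle-node boundary bends.

Section 2 introduces coordinates and counting rules. Upper bounds are proved in section 3 and shown to be attained in section 4. It is well known that $n$ neurons can have $2^n$ stable states [4]. In section 5 we show that three greedy neurons already exceed this number.

## 2 Dynamical systems

We call a fixed point *attractive* if all eigenvalues of its Jacobian lie strictly inside the unit circle.

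Put $u=2x-1$, $v=2y-1$ and $(\alpha,\beta,\gamma,\delta)=(a,b,c,d)/4$. Then (1) becomes

$$(u,v)\mapsto\big(\tanh(\alpha u+\beta v+\tau_1),\;\tanh(\gamma u+\delta v+\tau_2)\big)$$

on $(-1,1)^2$, where $\tau_1=(a+b+2t_1)/4$ and $\tau_2=(c+d+2t_2)/4$. In this section we need only $\beta\gamma\ne0$. With $f_\alpha(u)=\operatorname{artanh}u-\alpha u$, the fixed points are the solutions of

$$f_\alpha(u)=\beta v+\tau_1,\qquad f_\delta(v)=\gamma u+\tau_2.\tag{2}$$

We use three symmetries. The neurons can be exchanged. The reflection $v\mapsto-v$ reverses the signs of $\beta,\gamma,\tau_2$, so two pairs in the same row of Table 1 are equivalent. The *central symmetry* $(u,v)\mapsto(-u,-v)$ reverses the signs of both inputs.

Write

$$P=\frac1{1-u^2},\quad Q=\frac1{1-v^2},\quad p=P-\alpha,\quad q=Q-\delta,\quad k=\beta\gamma,\quad D=pq-k.$$

Thus $p=f_\alpha'(u)$ and $q=f_\delta'(v)$. At a fixed point the Jacobian satisfies

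$$J=\begin{pmatrix}\alpha/P&\beta/P\\ \gamma/Q&\delta/Q\end{pmatrix},\qquad \det(I-J)=\frac{D}{PQ}.$$

A fixed point is *positive* or *negative* according to the sign of $D$. The network is *regular* if $D\ne0$ at every fixed point.

The first equation in (2) defines the curve $v=V(u)=(f_\alpha(u)-\tau_1)/\beta$. Let $U=\{u:|V(u)|<1\}$. Fixed points correspond to the solutions $u\in U$ of $H(u)=\tau_2$, where

$$H(u)=f_\delta(V(u))-\gamma u,\qquad H'(u)=D(u,V(u))/\beta.\tag{3}$$

We identify a fixed point with its coordinate $u$ when convenient.

**Lemma 1:**

*(i) A subinterval of $U$ on which $D(u,V(u))\ne0$ contains at most one fixed point.*

*(ii) There are finitely many fixed points. An arbitrarily small change of $\tau_2$ makes the network regular without lowering the number of fixed points or of attractive ones.*

*(iii) In a regular network, the number of positive fixed points exceeds the number of negative ones by one.*

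*(iv) An attractive fixed point is positive, and $p,q$ are not both negative there. If $\alpha,\delta\ge0$ and $k>0$, every positive fixed point with $p>0$ is attractive.*

**Proof:** Part (i) follows from (3).

The set $U$ consists of at most three intervals. On each, $H$ is analytic and $|H|\to\infty$ at the ends, so $H=\tau_2$ has finitely many solutions. Each is a crossing, a strict local maximum or a strict local minimum. Move $\tau_2$ slightly to a regular value of $H$, in the direction that splits each extremum of the more numerous kind into two solutions. Crossings and attractive fixed points persist. This proves (ii).

The map sends the closed square into its interior, so the indices $\operatorname{sign}\det(I-J)$ sum to one [8]. This is (iii).

At an attractive fixed point $\det(I-J)>0$ and $\operatorname{tr}J<2$, whereas $p,q<0$ gives $\operatorname{tr}J>2$. Under the last assumptions of (iv), $q>0$, the eigenvalues are real, and $0\le\operatorname{tr}J<2$. Since $\det(I-J)>0$, both are below $1$. Their sum is nonnegative, so both exceed $-1$. ∎

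## 3 Qualitative analysis

We first describe the curve $D=0$. For $p(u)\ne0$ put

$$\eta(u)=\sqrt{1-\frac1{\delta+k/p}}\quad\text{if }k/p>1-\delta,\qquad \eta(u)=0\quad\text{otherwise}.$$

The function $\eta$ is even and continuous on its domain. For $v\neq0$,

$$q(v)>k/p(u)\iff|v|>\eta(u).\tag{4}$$

Where $u>0$ and $\eta(u)>0$, evaluate $Q$ and $q$ at $v=\eta(u)$. Differentiating $q=k/p$ gives

$$\eta'=-\frac{kuP^2}{p^2\eta Q^2},\qquad \sigma:=\Big|\frac{\eta'}{p}\Big|=\frac{|k|uP^2}{|p|^3\eta Q^2}.\tag{5}$$

If $f_\alpha(u)$ is used as the horizontal coordinate, the graph of $V$ becomes a straight line and $\sigma$ is the absolute slope of $\eta$. So we need to know where $\sigma$ increases.

Define

$$\Delta_0=\alpha\delta-k,\qquad\Delta_1=(\alpha-1)(\delta-1)-k=\Delta_0+1-\alpha-\delta,$$

$$\ell_\alpha(u)=\frac{3p}{P}+\frac{p}{P-1}-3=3\alpha u^2+\frac{1-\alpha}{u^2}-2\alpha,\tag{6}$$

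and put $L=\ell_\alpha(u)+\ell_\delta(\eta(u))$.

**Lemma 2:** *Where $u>0$ and $\eta>0$, the derivative $\sigma'$ has the sign of $-p\Lambda$, with*

$$\Lambda:=-PQL=2PQ+3\Delta_0+\frac{\Delta_1}{u^2\eta^2}.\tag{7}$$

*If $\Delta_1\ge0$ and $\alpha+\delta\ge1/3$, then $\Lambda>0$.*

**Proof:** By (5),

$$\sigma^2=\frac{k^2P^3(P-1)}{p^6Q^3(Q-1)}.$$

Since $p\,dq/dp=-q$, we obtain $p\,d(\ln\sigma^2)/dp=L$. As $p$ increases with $u$, the sign of $\sigma'$ is that of $pL$.

Expanding $(1-p/P)(1-q/Q)=\alpha\delta/(PQ)$ and using $pq=k$ gives the first of the identities

$$\frac pP+\frac qQ=1-\frac{\Delta_0}{PQ},\qquad \frac p{P-1}+\frac q{Q-1}=1-\frac{\Delta_1}{(P-1)(Q-1)}.$$

The second is obtained in the same way. Together with $(P-1)(Q-1)=u^2\eta^2PQ$, they give (7). If $\Delta_1\ge0$, then $\Lambda>2+3(\alpha+\delta-1)=3(\alpha+\delta)-1$. ∎

For $\alpha>1$ let $m=\sqrt{1-1/\alpha}$, so that $p<0$ exactly on $M=(-m,m)$. For $\alpha\le1$ let $m=0$.

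In proving upper bounds we may assume, by Lemma 1(ii), that the network is regular. After a further small change of $\gamma$ we may also assume $\Delta_1\ne0$.

**Theorem 1:** *Let $bc>0$.*

*(i) If $a,d>0$, there are at most nine fixed points, and at most four are attractive.*

*(ii) If $a>0>d$, there are at most five, and at most three are attractive.*

*(iii) If $d<0$ and $a\le2+\sqrt3$, there are at most three, and at most two are attractive.*

**Proof:** We may assume $\beta,\gamma>0$ and, after a small perturbation, $\alpha,\delta\ne1$. We count positive fixed points.

On $(m,1)$ the function $V$ increases and $\eta$ does not increase. Put $E=f_\alpha+\beta\eta$. Then

$$V<-\eta\iff E<\tau_1,\qquad E'=p(1-\beta\sigma)\ \text{ where }\eta>0.\tag{8}$$

*Assume first that $\alpha,\delta>1$ and $\Delta_1>0$.* Then $\eta>0$ on $(m,1)$, and $\sigma$ decreases there by Lemma 2. So $E'$ can change sign only from $-$ to $+$, and $\{V<-\eta\}$ is an interval. So is $\{V>\eta\}$. By (4) and Lemma 1(i), at most two positive fixed points have $u>m$. By central symmetry, at most two have $u<-m$.

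On $M$, the inequality $D>0$ means $|V|<\eta$. The set where $\eta>0$ is an interval centred at $0$. On its right half $\eta$ decreases and, by Lemma 2, $\sigma$ increases. Hence $\eta$ is a concave function of $f_\alpha(u)$ on this interval, while $V$ is an affine one. So $\{|V|<\eta\}$ is an interval and holds at most one fixed point. That point has $p,q<0$ and is not attractive. Altogether there are at most five positive fixed points and at most four attractive ones, which gives (i) in this case.

*Consider now all remaining weights.* A positive fixed point has $p,q>0$, because $p,q<0$ and $pq>k$ would imply $\alpha,\delta>1$ and $\Delta_1>0$.

No two fixed points $(u,v)$, $(u',v')$ satisfy $u>u'$ and $v<v'$. Indeed, (2) would give

$$\beta(v'-v)\le(\alpha-1)(u-u'),\qquad\gamma(u-u')\le(\delta-1)(v'-v),$$

and again $\alpha,\delta>1$ and $\Delta_1>0$. By central symmetry we may therefore assume that no fixed point has $u<0<v$.

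Let $Y$ be the open set of those $u$ with $p(u)>0$ for which either $|V(u)|\ge1$ or $D(u,V(u))>0$. On each component of $Y$ the function $V$ increases, so each component holds at most one fixed point.

The set $Y_+=\{u\in Y:u\ge0,\ V\ge0\}$ is an interval, because $q(V(u))-k/p(u)$ increases wherever $u\ge0$, $0\le V<1$ and $p>0$. Likewise $Y_-=\{u\in Y:u\le0,\ V\le0\}$ is an interval. At most two components meet $Y_+\cup Y_-$.

Let $C$ be any other component that holds a fixed point. Then $u>0>V(u)$ throughout $C$, so $C$ is a component of $\{u\in(m,1):E<\tau_1\}$. Also $\eta>0$ on $C$. Otherwise all points to the right of a zero of $\eta$ in $C$ would belong to $Y$, and $C$ would meet $Y_+$.

At the right end of $C$ we have $E=\tau_1$. The same holds at the left end if that end exceeds $m$. If the left end is $m$, there are two possibilities.

- If $\alpha<1$, then $E(0)=\tau_1$, since $E(0)<\tau_1$ would put $0$ in $C\cap Y_-$.
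- If $\alpha>1$, then $\sigma\to\infty$ as $u\downarrow m$ by (5), so $E$ decreases near $m$.

In every case $E$ has a local minimum inside $C$. There $\sigma$ crosses $1/\beta$ downwards, so $\Lambda>0$ at nearby points. Between two such minima $\sigma$ must increase somewhere, and there $\Lambda<0$. Consequently

$$\#\{\text{positive fixed points}\}\le2+\nu,\tag{9}$$

where $\nu$ is the number of components of $\{\Lambda>0\}=\{L<0\}$ in the interval $\Omega=\{u\in(m,1):\eta>0\}$. By Lemma 1, it remains to show that $\nu=0$ in (iii), $\nu\le1$ in (ii), and $\nu\le2$ in (i).

*Case (iii).* For $\delta<0$, the function $\ell_\delta(v)$ decreases to $1$ as $v^2$ increases to $1$. In the same way $\ell_\alpha>1$ for $\alpha<0$. For $0<\alpha\le(2+\sqrt3)/4$, formula (6) gives

$$\ell_\alpha\ge2\sqrt{3\alpha(1-\alpha)}-2\alpha\ge-1.$$

Thus $L>0$ and $\nu=0$.

*Case (ii).* Along the curve,

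$$\ell_\delta(\eta)=1+\frac{3|\delta|\,p}{k-|\delta|p}+\frac{(1-\delta)p}{k-(1-\delta)p}.$$

This is an increasing convex function of $p$, and hence of $u^2$. If $\alpha>1$, then $\ell_\alpha$ increases with $u^2$. If $0<\alpha<1$, it is convex in $u^2$. So $L$ is increasing or convex in $u^2$, and $\nu\le1$.

*Case (i).* Exchanging the neurons at the outset, we may assume $\alpha\le\delta$. The polynomials

$$A(p)=(p+\alpha)(\delta p+k),\qquad B(p)=(p+\alpha-1)\big((\delta-1)p+k\big)$$

equal $pPQ$ and $p(P-1)(Q-1)$ along the curve. By (7), $\Lambda$ has the sign of the quartic

$$\Pi=2AB+3\Delta_0\,pB+\Delta_1\,pA=2\delta(\delta-1)p^4+\big[k+\delta(\delta-1)(8\alpha-3)\big]p^3+\cdots.$$

Between consecutive components of $\{\Pi>0\}$ lie at least two roots, counted with multiplicity. So $\nu\ge3$ would force all four roots to be positive and $\Pi$ to be positive near both ends of $\Omega$. If $\alpha<1$ this fails, because $L\to+\infty$ as $u\downarrow0$. If $\alpha>1$ it fails, because the sum of the roots is negative. Hence $\nu\le2$. ∎

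We turn to $k<0$ and $\alpha>1$. On $M$ the function $F=-f_\alpha$ is odd and increasing. On $[0,m)$ the function $\eta$ does not decrease, and $\sigma=d\eta/dF$ where $\eta>0$.

If $\Delta_1>0$, then $\eta>0$ on all of $M$, and we put $u_0=0$. If $\Delta_1<0$, then $\delta<1$ and $\eta$ vanishes in $M$ exactly on an interval $[-u_0,u_0]$ with $0<u_0<m$.

**Lemma 3:** *Let $k<0$ and $\alpha>1>\delta$, and put $\rho=\eta/F$ on $(0,m)$.*

*(i) If $\Delta_1<0$ and $\alpha+\delta\ge1/3$, then $\rho$ does not decrease.*

*(ii) If $\Delta_1>0$ and $\alpha+\delta<1/3$, then $\rho'$ changes sign at most once, and only from $-$ to $+$.*

**Proof:** Keep $\alpha,\delta$ fixed and compare $k$ with $k_*=(\alpha-1)(\delta-1)$, for which $\Delta_1=0$. A star marks the functions belonging to $k_*$.

We have $\eta_*(0)=0$ and $\eta_*>0$ on $(0,m)$. By (7),

$$\Lambda_*=2(PQ_*-1)+3(\alpha+\delta)-1,$$

which increases strictly to $+\infty$. So there is $u_*\in[0,m)$ such that $\eta_*$ is a strictly concave function of $F$ on $[0,u_*]$ and a strictly convex one on $[u_*,m)$. Here $u_*=0$ exactly when $\alpha+\delta\ge1/3$. Since $\eta_*$ and $F$ both vanish at $0$, we get $\rho_*'>0$ on $(0,m)$ in case (i), and $\rho_*'<0$ on $(0,u_*]$ in case (ii).

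By (5),

$$\frac{\eta'}{\eta}=\frac{uP^2}{|p|}\left(\frac1Q+\frac{1-\delta}{Q(Q-1)}\right).$$

For fixed $u$ this decreases in $Q=\delta+|k|/|p|$, and hence in $|k|$.

In case (i), $|k|<|k_*|$. So $\rho'/\rho>\rho_*'/\rho_*>0$ wherever $\eta>0$.

In case (ii), $|k|>|k_*|$, so $\rho'<0$ on $(0,u_*]$. Moreover $\delta<0$ and $\eta>\eta_*$, so (6) gives $L<L_*<0$ on $(u_*,m)$. There $\sigma$ increases. Hence so does $\sigma F-\eta$, whose derivative is $\sigma'F$ and whose sign is that of $\rho'$. ∎

**Theorem 2:** *Let $bc<0$ and $a\ge d$.*

*(i) If $a\le4$, there is exactly one fixed point.*

*(ii) If $a>4\ge d$, there are at most seven fixed points, and at most four are attractive. If in addition $a+d\ge4/3$, there are at most five, and at most three are attractive.*

*(iii) If $d>4$, there are at most nine, and at most four are attractive.*

**Proof:** This time we count negative fixed points. At such a point $p$ and $q$ have opposite signs. In (i) we have $p,q\ge0$, so there are none.

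Let $\alpha>1$. By the symmetries, assume $\beta<0$ and $\tau_1\ge0$. On $M$ the function $V=(F+\tau_1)/|\beta|$ increases. Now put

$$E=|\beta|\eta-F,\qquad S(\tau)=\{u\in M:E(u)<\tau\}.$$

Then $\{V>\eta\}=S(\tau_1)$ and $\{V<-\eta\}=-S(-\tau_1)$. Let $Z$ be the union of these two sets, together with the zero of $V$ if that zero lies in $(-u_0,u_0)$. Such a zero adjoins both sets and adds no component.

By (4), $Z\cap U$ is the set of $u\in M\cap U$ with $D(u,V(u))<0$. Since $V$ is monotone, each component of $Z$ holds at most one fixed point.

The function $E$ decreases strictly on $(-m,u_0]$. On $(u_0,m)$,

$$E'=|p|\,(|\beta|\sigma-1),\qquad\operatorname{sign}\sigma'=\operatorname{sign}\Lambda,$$

and $\sigma\to\infty$ as $u\uparrow m$. So each component of $S(\tau)$ contains a local minimum of $E$. There are three cases.

*Case $\Delta_1>0$, $\alpha+\delta\ge1/3$.* By Lemma 2, $\sigma$ increases. So $E$ has one local minimum, and $Z$ has at most two components.

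*Case $\Delta_1>0$, $\alpha+\delta<1/3$.* Here $\delta<0$. Use $q=k/p>0$, which increases with $u$, as the parameter on $(0,m)$.

Both $P=\alpha+k/q$ and $Q=\delta+q$ are concave in $q$. Hence $u^2=1-1/P$ and $\eta^2=1-1/Q$ are concave, and $1/(u^2\eta^2)$ is convex. Also $PQ=\alpha\delta+k+\alpha q+\delta k/q$ is convex. By (7), $\Lambda$ is convex in $q$. Thus $\sigma$ at worst increases, then decreases, then increases again, and $E$ has at most two local minima.

If $Z$ had four components, both $S(\tau_1)$ and $S(-\tau_1)$ would have two. The two minima and the maximum between them would be points $0<u_1<u_2<u_3$ with

$$E(u_1),E(u_3)<-\tau_1\le0\le\tau_1\le E(u_2).$$

Then $\rho(u_1),\rho(u_3)<1/|\beta|\le\rho(u_2)$, contrary to Lemma 3(ii). So $Z$ has at most three components.

*Case $\Delta_1<0$.* On $(u_0,m)$ the functions $P$, $Q$ and $u\eta$ increase, so $\Lambda$ increases by (7). Hence $\sigma$ at worst decreases and then increases, and $E$ has at most two local minima. If it has one, $Z$ has at most two components. Otherwise the minima are $u_0$ and some $u_3>u_0$, with a local maximum $u_2$ between them.

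- If $\tau_1<F(u_0)$, then $[-u_0,u_0]\subset Z$. This interval joins a component of $S(\tau_1)$ to one of $-S(-\tau_1)$. So $Z$ has at most three components, and three only if both $S(\tau_1)$ and $S(-\tau_1)$ have two.
- If $\tau_1\ge F(u_0)=-E(u_0)$, then $u_0\notin S(-\tau_1)$. So $Z$ has at most three components, and three only if $S(\tau_1)$ has two and $u_3\in S(-\tau_1)$.

Either way, three components require $E(u_2)\ge0>E(u_3)$, and therefore $\rho(u_2)>\rho(u_3)$. By Lemma 3(i), this is impossible when $\alpha+\delta\ge1/3$.

We have shown that at most three negative fixed points have $p<0$, and at most two if $\alpha+\delta\ge1/3$. When $\delta\le1$ there are no other negative fixed points, and Lemma 1 gives (ii).

When $\delta>1$, the same argument with the neurons exchanged shows that at most two negative fixed points have $q<0$. So there are at most nine fixed points, at most five of them positive.

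Suppose there are five positive ones, and hence four negative ones. Put $m'=\sqrt{1-1/\delta}$. We are in the first case above, so one of the two negative points with $p<0$ has $v>m'$ and the other has $v<-m'$. Inverting $V$ on $M$ therefore gives a continuous map $[-m',m']\to(-m,m)$. The second curve in (2) likewise gives a continuous map $[-m,m]\to(-m',m')$. Their composition has a fixed point, which yields a fixed point of the network with $p,q<0$. It is positive and not attractive. This proves (iii). ∎

## 4 Quantitative analysis

For given self-loop weights, let $N_+(a,d)$ and $N_-(a,d)$ be the largest numbers of fixed points over all inputs and all $b,c$ with $bc>0$ and $bc<0$ respectively.

**Theorem 3:** *The entries of Table 1 are the exact maxima. Moreover, for $a\ge d$,*

$$N_-(a,d)=\begin{cases}1,&a\le4,\\5,&a>4\ge d,\ \ a+d\ge4/3,\\7,&a>4\ge d,\ \ a+d<4/3,\\9,&d>4,\end{cases}$$

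*and for $d<0$,*

$$N_+(a,d)=\begin{cases}3,&a\le2+\sqrt3,\\5,&a>2+\sqrt3.\end{cases}$$

**Proof:** Theorems 1 and 2 give the upper bounds. For the lower bounds we use a consequence of (3) and Lemma 1. If $\beta(H-\tau_2)$ crosses zero downwards $j$ times, then a nearby regular network has at least $j$ negative and $j+1$ positive fixed points.

**Both neurons excite themselves.** Let $\alpha,\delta>1$ and $\tau_1=\tau_2=0$. The uncoupled network has nine hyperbolic fixed points, four of them attractive. They persist for small $\beta,\gamma$ of any signs.

**An enthusiastic and a depressed neuron, or a greedy and an altruistic one.** More generally, let $\alpha>1\ge\delta$, $\beta<0<\gamma$ and $\tau_1=\tau_2=0$. Put $r=\alpha-1$, $s=1-\delta$ and $\lambda=r/|\beta|$. Then

$$V(u)=\lambda\Big(u-\frac{u^3}{3r}-\frac{u^5}{5r}\Big)+O(u^7),\qquad H(u)=h_1u+h_3u^3+h_5u^5+O(u^7),$$

where

$$h_1=s\lambda-\gamma,\qquad h_3=\frac\lambda3\Big(\lambda^2-\frac sr\Big),\qquad h_5=\frac{\lambda^5}5-\frac{\lambda^3}{3r}-\frac{s\lambda}{5r}.$$

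Since $\beta<0$, we look for upward crossings of the odd function $H$. Take $\lambda^2>s/r$ and then $\gamma$ slightly above $s\lambda$. This gives two upward crossings, and hence at least five fixed points.

Now let $\alpha+\delta<1/3$. At $\lambda^2=s/r$ and $\gamma=s\lambda$ we have $h_1=h_3=0$ and

$$h_5=\frac{\lambda^3}{15r}\big(1-3(\alpha+\delta)\big)>0.$$

Decrease $\lambda$ slightly, keeping $h_1=0$, so that $h_3<0$. Then make $h_1$ positive and sufficiently small. Now $H$ takes the signs $+,-,+$ at three successive small positive arguments. Being odd, it has three upward crossings. This gives seven fixed points, four of them positive.

To make these four attractive, take $\alpha=1.1$ and $\delta=-0.9$. In the construction $k$ is close to $(\alpha-1)(\delta-1)$, so $\Delta_0$ is close to $\alpha+\delta-1=-0.8$. At every fixed point $|\det J|\le|\Delta_0|<1$ and

$$\det(I+J)=1+\frac\alpha P+\frac\delta Q+\frac{\Delta_0}{PQ}\ge1+\delta+\frac{\alpha+\Delta_0}P>0.$$

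At a positive fixed point also $\det(I-J)>0$. These three inequalities place both eigenvalues inside the unit circle.

**An enthusiastic and an altruistic neuron, or a greedy and a depressed one.** Let $\delta\le0$ and $\alpha>(2+\sqrt3)/4$. There is $\bar u\in(m,1)$ with $\ell_\alpha(\bar u)<-1$. For $\alpha<1$, take $\bar u^4=(1-\alpha)/(3\alpha)$. For $\alpha\ge1$, take $\bar u$ close to $m$, where $\ell_\alpha$ tends to $-2$ or $-3$.

Choose $\bar v$ so close to $-1$ that $\ell_\alpha(\bar u)+\ell_\delta(\bar v)<0$. Put $k=p(\bar u)q(\bar v)>0$, $\beta=1/\sigma(\bar u)$ and $\gamma=k/\beta$. Choose the inputs so that $(\bar u,\bar v)$ is fixed.

By Lemma 2, the function $E$ in (8) has a strict local minimum at $\bar u$, with value $\tau_1$. Thus $H'(\bar u)=0$ and $H'<0$ in a punctured neighbourhood of $\bar u$. Lower $\gamma$ by a small $\varepsilon$ and adjust $\tau_2$ to keep the point fixed. This adds $\varepsilon(u-\bar u)$ to $H-\tau_2$ and produces two downward crossings, hence at least five fixed points.

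For $\delta=0$ the positive ones have $p>0$ and are attractive by Lemma 1(iv). So three attractive fixed points persist for small $\delta<0$.

**Both neurons inhibit themselves.** For any $\alpha,\delta$, zero inputs and large $k>0$ make the origin a negative fixed point. Hence $N_+\ge3$ always. For $\alpha=\delta=0$ the positive fixed points are attractive by Lemma 1(iv), and two of them persist for small negative $\alpha,\delta$. Finally, the single fixed point of an altruistic and a depressed neuron is attractive when all weights are small. ∎

**Example 1:** The network

$$(x,y)\mapsto\big(g(16x-8y-4),\;g(124x-80y-22)\big)$$

has exactly seven fixed points. Here $\tau_1=\tau_2=0$, and the second curve in (2) is $v=\tanh w$, $u=(w+20v)/31$. The fixed points are the zeros of the odd function $R(w)=4u-\operatorname{artanh}u-2v$. We have $R'(0)=1/31$, $R(1.5)\approx-0.026$, $R(5)\approx0.109$, and $R\to-\infty$ as $u\to1$. So there are three zeros with $w>0$, and Theorem 2 excludes any more.

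**Example 2:** Let $\alpha=\delta=1$. For $w$ close to $1$, put $\beta=\gamma=f_1(w)/w$, which is large, and $\tau_1=-\tau_2=f_1(w)$. The points $(w,0)$ and $(0,-w)$ are fixed, and they are negative because $pq=0$ there.

The solution $z\in(0,w)$ of $f_1(z)=\beta(w-z)$ gives a third fixed point $(z,-z)$. It is negative too. Otherwise $z^2\ge\beta/(\beta+1)$, which makes $f_1(z)$ large although $\beta(w-z)<1$.

Nearby regular networks therefore have four positive fixed points. These have $p,q>0$ and are attractive. Taking $a,d$ slightly below $4$, we obtain four attractors although neither neuron is bistable alone. Taking $a,d$ slightly above $4$, we obtain four attractors in at most three quadrants, by the proof of Theorem 1. Two of them then lie on the same pair of monotone branches, and in the same corner region $R^A_i$ of [12].

**Corollary 1:** *Table 1 also gives the largest numbers of equilibria and of linearly stable equilibria of*

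$$T_1\dot x=-x+g(ax+by+t_1),\qquad T_2\dot y=-y+g(cx+dy+t_2),$$

*the maxima being taken over $T_1,T_2>0$ as well. In particular, with the Wilson–Cowan signs $a,c>0>b,d$, the maxima are seven and four.*

**Proof:** The equilibria are the fixed points of (1), and the linearization is $\operatorname{diag}(1/T_1,1/T_2)(J-I)$. If it is stable, its determinant gives $D>0$, and its trace excludes $p,q<0$. Apart from persistence under perturbation, these are the only properties of attractive fixed points used in section 3. Conversely, for $T_1=T_2$ every attractive fixed point is a linearly stable equilibrium. ∎

## 5 Creation of a ninth attractive fixed point by three greedy neurons

One neuron has at most two attractive fixed points, one on each increasing branch of $f_\alpha$. Two neurons have at most four. This includes networks with zero weights, because attractive fixed points persist under perturbation. To break the pattern, we place three neurons at a saddle-node bifurcation at once and let them inhibit one another weakly.

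**Theorem 4:** *For every $n\ge3$ there is a network of $n$ logistic neurons, each exciting itself and inhibiting all the others, with at least $9\cdot2^{n-3}$ attractive fixed points.*

**Proof:** Let $n=3$, fix $\alpha>1$ and write $f=f_\alpha$. For some $\kappa>0$,

$$f(-m+z)=f(-m)-\kappa z^2+O(z^3).$$

The equation $f(u)=f(-m)$ has one further solution $u^+>m$, and $f'(u^+)>0$. Put

$$e=\begin{pmatrix}1\\1/2\\-1/2\end{pmatrix},\qquad K=\begin{pmatrix}8&0&16\\2&0&4\\0&6&6\end{pmatrix}+\theta\begin{pmatrix}1&1&3\\1&1&3\\1&1&3\end{pmatrix},$$

so that $Ke=0$. For $\theta=0$, the polynomials $\det(zI+K\pm2\operatorname{diag}e)$ are

$$z^3+16z^2+41z+2\qquad\text{and}\qquad z^3+12z^2+5z+6.$$

Both satisfy the Routh–Hurwitz conditions. Fix $\theta>0$ so small that all eigenvalues of $K\pm2\operatorname{diag}e$ still have positive real parts. All entries of $K$ are now positive.

In the coordinates of section 2, take the weight matrix $\alpha I-\varepsilon K$. For small $\varepsilon>0$ all three neurons are greedy. Choose the inputs so that the fixed point equations read

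$$f(u_i)=f(-m)-\varepsilon\sum_jK_{ij}(u_j+m)-\varepsilon^2e_i^2/\kappa,\qquad i=1,2,3.\tag{10}$$

At a fixed point,

$$J=\operatorname{diag}\big(\alpha+f'(u_i)\big)^{-1}(\alpha I-\varepsilon K).$$

First substitute $u_i=-m+\varepsilon\zeta_i/\kappa$. Then (10) becomes

$$\zeta_i^2-e_i^2-(K\zeta)_i=O(\varepsilon).$$

At $\varepsilon=0$ this system has the nondegenerate solutions $\zeta=\pm e$. The implicit function theorem gives two fixed points, with

$$J=I-\frac\varepsilon\alpha\,(K\mp2\operatorname{diag}e)+O(\varepsilon^2).$$

Both are attractive for small $\varepsilon$.

Next let $X$ be a nonempty subset of $\{1,2,3\}$. Substitute $u_i=u^++\sqrt\varepsilon\,\xi_i$ for $i\in X$ and $u_i=-m+\sqrt\varepsilon\,\xi_i$ for $i\notin X$. Then (10) becomes

$$f'(u^+)\xi_i=O(\sqrt\varepsilon)\quad(i\in X),\qquad \kappa\xi_i^2=(u^++m)\sum_{j\in X}K_{ij}+O(\sqrt\varepsilon)\quad(i\notin X).$$

At $\varepsilon=0$ there is a nondegenerate solution with $\xi_i<0$ for all $i\notin X$. The implicit function theorem, with parameter $\sqrt\varepsilon$, gives a fixed point at which every $f'(u_i)$ is at least a positive constant times $\sqrt\varepsilon$. The absolute row sums of $J$ are $(\alpha+O(\varepsilon))/(\alpha+f'(u_i))<1$, so this point is attractive.

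As $\varepsilon\to0$, the seven points obtained in this way have distinct limits, none equal to $(-m,-m,-m)$. Hence there are nine attractive fixed points.

For $n>3$, add $n-3$ uncoupled bistable neurons and then replace all zero weights by small negative ones. ∎

## 6 Conclusion

For two logistic neurons with free inputs, the largest numbers of fixed points and of attractive fixed points were determined for every pair of characters. Self-inhibition turns out to play two roles. It lowers the maximum number of fixed points from nine. Yet in an excitatory–inhibitory pair it must be strong, $|d|>a-4/3$, before the count can rise from five to seven. The number of attractive fixed points never exceeds the number of vertices of the state space for two neurons, and it can do so for every larger network size.

The bounds remain valid when $t_1=t_2=0$, but we have not determined the maxima under that restriction. Nor have we determined $N_+(a,d)$ when both self-loop weights are positive and one of them is at most $4$. Identity (7) relies on the logistic (equivalently, hyperbolic tangent) transfer function, and other sigmoids may have different tables.

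## References

[1] R.D. Beer. On the dynamics of small continuous-time recurrent neural networks. *Adaptive Behavior*, 3(4):469–509, 1995.

[2] R.D. Beer. The global structure of codimension-2 local bifurcations in continuous-time recurrent neural networks. arXiv:2111.04547, 2021.

[3] A. Ceni, P. Ashwin, and L. Livi. Interpreting recurrent neural networks behaviour via excitable network attractors. arXiv:1807.10478, 2018. Appendix B.2.

[4] C.-Y. Cheng, K.-H. Lin, and C.-W. Shih. Multistability in recurrent neural networks. *SIAM Journal on Applied Mathematics*, 66(4):1301–1320, 2006.

[5] I. Gallo and P. Contucci. Bipartite mean field spin systems. Existence and solution. arXiv:0710.0800, 2007.

[6] R. Haschke and J.J. Steil. Input space bifurcation manifolds of recurrent neural networks. *Neurocomputing*, 64:25–38, 2005.

[7] A.G. Khovanskii. *Fewnomials*. American Mathematical Society, Providence, RI, 1991.

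[8] M.A. Krasnosel'skii and P.P. Zabreiko. *Geometrical Methods of Nonlinear Analysis*. Springer, Berlin, 1984.

[9] T.-Y. Li, J.M. Rojas, and X. Wang. Counting isolated roots of trinomial systems in the plane and beyond. arXiv:math/0008069, 2000.

[10] W. Pasillas-Lépine. Equilibrium and stability of Wilson and Cowan's time coarse graining model. HAL, hal-00692085.

[11] D. Singer. Stable orbits and bifurcation of maps of the interval. *SIAM Journal on Applied Mathematics*, 35(2):260–267, 1978.

[12] P. Tiňo, B.G. Horne, and C.L. Giles. Fixed points in two-neuron discrete time recurrent networks: stability and bifurcation considerations. Technical Report UMIACS-TR-95-51, University of Maryland, 1995.

[13] P. Tiňo, B.G. Horne, and C.L. Giles. Attractive periodic sets in discrete-time recurrent networks (with emphasis on fixed-point stability and bifurcations in two-neuron networks). *Neural Computation*, 13(6):1379–1414, 2001.

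[14] H.R. Wilson and J.D. Cowan. Excitatory and inhibitory interactions in localized populations of model neurons. *Biophysical Journal*, 12(1):1–24, 1972.
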